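# A Fistful of Samples: the Memory Cost of Exact Empirical Risk Minimization in One Pass

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much of an i.i.d. stream must be remembered in order to minimize the empirical hinge or quantile loss exactly. When a point arrives, the learner either stores it or irrevocably replaces its loss by a linear function. We propose a rule that stores a point only when its residual lies in a conservative, shrinking band. Under standard regularity conditions it recovers the exact minimizer of every prefix of $n$ points in dimension $d$ while storing $\widetilde O(\sqrt{nd}+d^{3/2})$ points. The second term is unnecessary for quantile regression with Gaussian covariates. For that model we prove a matching lower bound on all one-pass algorithms: accuracy $\eta\le n^{-30}$ costs $\widetilde\Theta(d^{3/2}\sqrt n\log(1/\eta))$ bits, whenever $n\gtrsim d\log^3n$. To our knowledge, this is the first determination of the one-pass memory of these problems beyond one dimension.

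## 1 INTRODUCTION

Learning systems often see more data than they can keep. For least squares this is harmless, because $O(d^2)$ running sums reproduce the fit on the full data. Support vector machines (Cortes and Vapnik, 1995) and quantile regression (Koenker and Bassett, 1978) have no such sums. Their losses have a kink, and their solutions are pinned down by the few points that sit on it. Which points those are is known only when the stream ends.

Consider a laboratory that fits a reference percentile to a stream of patient records and deletes most records on arrival. It may later have to report the very model that a batch solver would have produced. An estimator with the same statistical accuracy does not meet this requirement. Keeping every record does, at a cost of $nd$ numbers.

For the median of scalars, Munro and Paterson (1980) showed that about $\sqrt n$ stored items suffice in a random-order stream. For regression, the preprocessing method of Portnoy and Koenker (1997) works with about $(nd)^{2/3}$ points. The best lower bound we know is that for the median, $\Omega(\sqrt{n/\log n})$ bits (Guha and McGregor, 2009), which does not involve $d$. We ask:

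<p align="center"><i>How much memory does one pass need to reproduce the full-data minimizer in d dimensions?</i></p>

Our approach comes from a different problem. Baharav, Dragazis and Pacchiano (2025) decide when to pay for a medical test. Their algorithm, SCOUT, widens an estimated threshold until its testing region contains that of an oracle, and it agrees with the oracle everywhere else. The oracle's guarantee then transfers along each sample path, at the price of the probability mass in a thin band. We apply this principle with memory in place of tests, and obtain two results.

* **Upper bound (Theorem 1).** For hinge and quantile losses, $\widetilde O(\sqrt{nd}+d^{3/2})$ stored points give the exact minimizer at all times. The linear model need not be well specified. For quantile regression with a Gaussian component in the covariates, $\widetilde O(\sqrt{nd})$ points suffice.
* **Lower bound (Theorem 2).** For Gaussian quantile regression, every one-pass algorithm needs as many bits as it takes to store $\widetilde\Omega(\sqrt{nd})$ points in full. This holds even if it knows the distribution and may fail with probability $1/3$.

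## 2 RELATED WORK

The closest line of work is *preprocessing for quantile regression*. Portnoy and Koenker (1997) fit a pilot on a subsample and merge the points lying far above or far below it. The replacement of distant points by a linear term is theirs. Chernozhukov, Fernández-Val and Melly (2022) take the pilot from a neighboring quantile. Safe screening plays a similar role for support vector machines (Ogawa et al., 2013). These methods are designed for stored data, which can be revisited. On an i.i.d. stream, the Portnoy–Koenker pilot can be fitted on a prefix, which gives the $(nd)^{2/3}$ figure above. We improve it to $\sqrt{nd}$ with a finite-sample guarantee, and show that no summary of any kind does better.

A second line is *selection in data streams*. Munro and Paterson (1980) keep a window of consecutive order statistics around the running median, and show that adversarial order forces linear storage. Their window is the one-dimensional ancestor of our band. It relies on the ordering of the real line, as does the lower bound of Guha and McGregor (2009).

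*Sketches for nonsmooth objectives* handle adversarial order but are approximate. See Andoni et al. (2020) and Li, Lin and Woodruff (2023) for the hinge loss, and Cohen and Peng (2015) for $\ell_1$ regression. Their size is polynomial in the inverse accuracy. Ours is logarithmic.

Finally, *streaming statistical estimation* aims at the population parameter (Chen, Liu and Zhang, 2019; Huang et al., 2026). The memory lower bounds for linear prediction of Dagan, Kur and Shamir (2019) and Sharan, Sidford and Valiant (2019) are of order $d^2$. Our target is the empirical minimizer itself, and its memory cost keeps growing with $n$.

## 3 PRELIMINARIES

**Notation.** We write $[t]=\{1,\dots,t\}$, $\|\cdot\|$ for the Euclidean norm, and $\mathcal B(\theta,r)$ for a closed ball. An *$\eta$-minimizer* of $F$ is a point where $F\le\inf F+\eta$. The constants $c,C$ may change from line to line. They depend only on $q,\lambda$ and the parameters in the assumptions below, never on $n,d,\delta$ or $\eta$.

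### 3.1 Problem Definition

The points $z_i=(a_i,b_i)\in\mathbb R^d\times\mathbb R$, $i\in[n]$, are i.i.d. copies of $(a,b)$. Fix $q\in(0,1]$ and $\lambda\ge0$, and let

$$\varphi(x)=\max\{qx,(q-1)x\},\qquad \psi(x)=q-\mathbf 1\{x<0\},\qquad e_i(\theta)=b_i-\langle a_i,\theta\rangle .$$

The loss of a point and the objective of an index set $I$ are

$$\ell_i(\theta)=\varphi(e_i(\theta))+\tfrac\lambda2\|\theta\|^2,\qquad F_I=\sum_{i\in I}\ell_i,\qquad F_t=F_{[t]}.$$

Quantile regression is the case $q<1$, $\lambda=0$. The support vector machine is the case $q=1$, $b_i=1$, $a_i=y_ix_i$. Let $\Theta_I$ be the set of $(1/n)$-minimizers of $F_I$, and let $\Theta_t=\Theta_{[t]}$.

A one-pass algorithm sees each point once. Its *memory* is the state it carries from one round to the next.

**Definition 1.** An algorithm is *$\delta$-exact* if, with probability at least $1-\delta$, it returns $\arg\min F_t$ from its state after round $t$, simultaneously for all $t\le n$.

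For exact algorithms we count stored points. Finitely many bits cannot describe a real-valued minimizer, so when we count bits we ask for an $\eta$-minimizer of $F_n$.

### 3.2 Baseline policy

Let $\theta^\star$ minimize $f(\theta)=\mathbb E[\ell_1(\theta)-\ell_1(0)]$. Put $\varepsilon_i=e_i(\theta^\star)$ and $\varepsilon=b-\langle a,\theta^\star\rangle$.

To *fold* point $i$ with slope $u_i$ means to add $u_ia_i$ to a running vector and forget the point. If $\mathcal K_t$ is the set of stored indices and $g_t$ is the running vector, the summarized objective is

$$G_t(\theta)=\sum_{i\in\mathcal K_t}\varphi(e_i(\theta))-\langle g_t,\theta\rangle+\tfrac{t\lambda}2\|\theta\|^2 .$$

Suppose that a nonincreasing sequence $w_t$ satisfies

$$|\langle a_i,\theta-\theta^\star\rangle|\le w_t\qquad\text{for all } i\le t,\ \theta\in\Theta_t. \tag{1}$$

Our baseline is an oracle that knows $\theta^\star$. It stores point $t$ if $|\varepsilon_t|\le w_{t-1}$, and otherwise folds it with slope $\psi(\varepsilon_t)$. The next proposition shows that this loses nothing.

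**Proposition 1.** *Suppose that $\Theta_t$ is nonempty and compact, that (1) holds at time $t$, and that every folded $i\le t$ has $|\varepsilon_i|>w_t$ and slope $\psi(\varepsilon_i)$. Then $G_t$ and $F_t$ have the same $\eta$-minimizers for every $\eta\in[0,1/n]$.*

The proof is in Appendix A. To bound $w_t$ and the number of stored points, we make three assumptions.

**Assumption 1.** $\mathbb P(|\langle a,v\rangle|>Ks)\le2e^{-s^2}$ for all unit vectors $v$ and all $s>0$.

**Assumption 2.** $\mathbb P(|\varepsilon|\le s)\le Ms$ for all $s>0$.

**Assumption 3.** $f$ is $\mu$-strongly convex on $\mathcal B_0=\mathcal B(\theta^\star,r_0)$, for some $\mu>0$ and $r_0\in(0,1]$.

For the support vector machine, Assumption 3 holds with $\mu=\lambda$, and Assumption 2 holds if the margin has a bounded density. For quantile regression, suppose that $\mathbb E[aa^\top]\succeq cI$ and that the conditional density of $\varepsilon$ lies between two positive constants on $[-s_0,s_0]$. Then Assumption 2 holds. The curvature of $f$ in direction $v$ is at least $c\,\mathbb E[\langle a,v\rangle^2\mathbf 1\{|\langle a,\theta-\theta^\star\rangle|\le s_0\}]$, so Assumption 1 and Cauchy–Schwarz give Assumption 3 for a small constant $r_0$.

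A fourth assumption is optional. It only improves a term that is of lower order when $n\ge d^2$.

**Assumption 4.** $q<1$ and $a=a'+\sigma\xi$, where $\sigma>0$ and $\xi\sim N(0,I_d)$ is independent of $(a',\varepsilon)$.

### 3.3 Concentration tools

We use the following standard facts (see Vershynin, 2018, for the first three). Here $x\ge1$.

* **(T1)** A sum of $m$ i.i.d. centered vectors in $\mathbb R^d$ with sub-Gaussian marginals has norm at most $C\sqrt{m(d+x)}$, with probability at least $1-e^{-x}$.
* **(T2)** Let $Y$ be a sum of independent variables in $[0,h]$. Each of the bounds $Y\ge\frac12\mathbb EY-hx$ and $Y\le2\mathbb EY+Chx$ holds with probability at least $1-e^{-x}$.
* **(T3)** A ball of radius $r$ in dimension $k$ has an $h$-net of size at most $(1+2r/h)^k$.
* **(T4)** If $g\sim N(0,v^2I)$, then $\mathbb P(g+y\in E)\le e^{\|y\|^2/(2v^2)}\,\mathbb P(g\in E)^{1/2}$ for every vector $y$ and Borel set $E$. This is Cauchy–Schwarz applied to the likelihood ratio.

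## 4 ALGORITHM DESIGN

Algorithm 1, which we call FOLD (Filtering Online by Linearizing Distant points), replaces the unknown $\theta^\star$ by a pilot $\tilde\theta$ and doubles the oracle's band. Given $\delta\in(0,1/2]$, set

$$L=\log\frac n\delta,\qquad t_0=\lceil C_0dL^3\rceil,\qquad w_t=C_1\Big(L\sqrt{d/t}+\chi\,L^2d^{3/2}/t\Big). \tag{2}$$

Here $\chi=1$ in general, and we may take $\chi=0$ under Assumption 4. The constant $C_1$ is chosen sufficiently large, and then $C_0$ is chosen sufficiently large.

> **Algorithm 1: FOLD**
>
> 1. Start with no stored points and $g=0$.
> 2. For $t=1,\dots,n$:
>    1. Observe $z_t$.
>    2. If $t\le t_0$ or $|e_t(\tilde\theta)|\le2w_{t-1}$, store $z_t$.
>    3. Otherwise set $g\leftarrow g+\psi(e_t(\tilde\theta))\,a_t$.
>    4. If $t\in\{t_0,2t_0,4t_0,\dots\}$, let $\tilde\theta$ be a $(1/n)$-minimizer of $G_t$, chosen by any fixed measurable rule ($0$ if none exists).
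>    5. On request, return $\arg\min G_t$.

The summary supplies its own pilot. As long as it is exact, $\tilde\theta$ is as accurate as a fit on the whole prefix, so the band keeps narrowing. This is the source of the gain over a two-stage method. The pass uses $O(nd)$ arithmetic operations and $O(\log n)$ convex programs on the stored points.

## 5 THEORETICAL ANALYSIS

If $n\le t_0$, FOLD stores everything and there is nothing to prove, so assume $n>t_0$. Every probabilistic statement in the upper bound is built from *basic events*, each of which fails with probability at most $e^{-10L}$. We use fewer than $100n^2$ of them, and $100n^2e^{-10L}\le\delta$. We write "w.h.p." for "on the intersection of the basic events".

The main task is to prove (1). The empirical objective has no curvature at small scales when $\lambda=0$. The first lemma shows that it inherits the curvature of $f$ at distances above roughly $d/t$. Throughout, $I$ ranges over the sets $[t]$ and $[t]\setminus\{i\}$ with $t_0\le t\le n$ and $i\le t$.

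**Lemma 1.** *W.h.p., for all such $I$ and all $\theta,\theta'\in\mathcal B_0$, with $s=\|\theta-\theta'\|$,*

$$F_I(\theta)+F_I(\theta')-2F_I\Big(\frac{\theta+\theta'}2\Big)\ \ge\ \frac\mu8|I|s^2-CdL^{3/2}s-\frac1n .$$

**Lemma 2.** *W.h.p., each $\Theta_I$ is nonempty, compact, and contained in $\mathcal B(\theta^\star,r_t)$, where $r_t=C\sqrt{(d+L)/t}$. Moreover, $\|\theta-\theta'\|\le CdL^{3/2}/t$ for all $\theta\in\Theta_t$ and $\theta'\in\Theta_{[t]\setminus\{i\}}$.*

Applying Cauchy–Schwarz to the first claim would give (1) with $w_t\approx d/\sqrt t$, which is too wide by a factor $\sqrt d$. To do better we must account for the influence of $a_i$ on the minimizer. In general we do so by leaving point $i$ out. Under Assumption 4, the distant points add a Gaussian linear term to the objective that masks this influence. The second argument is modeled on objective perturbation in differential privacy (Chaudhuri, Monteleoni and Sarwate, 2011).

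**Lemma 3.** *W.h.p., (1) holds for all $t_0\le t\le n$, with $w_t$ as in (2).*

These lemmas are proved in Appendix B.

### 5.1 Defining a good event

**Definition 2.** The good event $\mathcal G$ is the intersection of:

1. the conclusions of Lemmas 2 and 3;
2. the bound $|\langle a_t,\tilde\theta-\theta^\star\rangle|\le C\sqrt L\,\|\tilde\theta-\theta^\star\|$ for all $t>t_0$, where $\tilde\theta$ is the pilot used in round $t$;
3. the bound $\sum_{t>t_0}\mathbf 1\{|\varepsilon_t|\le3w_{t-1}\}\le6M\sum_{t>t_0}w_{t-1}+CL$.

The pilot used in round $t$ depends only on earlier points, so item 2 follows from Assumption 1. Item 3 follows from Assumption 2 and (T2). Hence $\mathbb P(\mathcal G)\ge1-\delta$.

### 5.2 Exactness Analysis

The next lemma, proved in Appendix C, is our counterpart of SCOUT's comparison with its oracle.

**Lemma 4.** *On $\mathcal G$, the following hold for every $t>t_0$. If the baseline stores point $t$, so does FOLD. If FOLD folds it, then it uses the baseline's slope. If FOLD stores it, then $|\varepsilon_t|\le3w_{t-1}$.*

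### 5.3 Memory Analysis

**Theorem 1.** *Under Assumptions 1–3, FOLD is $\delta$-exact. On the same event it stores at most*

$$N=C\big(L\sqrt{nd}+L^3d^{3/2}\big)$$

*points, in addition to two vectors in $\mathbb R^d$. If Assumption 4 also holds, one may take $N=C(L\sqrt{nd}+L^3d)$.*

**Corollary 1.** *Suppose in addition that $n>t_0$, $\|\theta^\star\|\le n$ and $\mathbb P(|b|>n)\le\delta/n$. For every $\eta\le1/n$, a one-pass algorithm with $O(Nd\log(1/\eta))$ bits of memory returns an $\eta$-minimizer of $F_n$ with probability at least $1-2\delta$.*

Both proofs are in Appendix C.

### 5.4 Lower Bound

In the *Gaussian model*, $q\in(0,1)$, $\lambda=0$, and $a\sim N(0,I_d)$ and $b\sim N(0,1)$ are independent. Here $f(\theta)=\sqrt{(1+\|\theta\|^2)/(2\pi)}$ up to an additive constant. So $\theta^\star=0$, and Assumptions 1–4 hold with $M=r_0=1$.

**Theorem 2.** *Consider the Gaussian model with $n$ even, $n\ge Cd\log^3n$ and $\eta\le n^{-30}$. Suppose that a randomized one-pass algorithm with $S$ bits of memory returns an $\eta$-minimizer of $F_n$ with probability at least $2/3$. Then*

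$$S\ \ge\ c\,d^2\sqrt{\frac n{d+\log n}}\ \log\frac1\eta .$$

The algorithm may use arbitrary measurable updates and unlimited computation. Together with Corollary 1, the theorem determines the memory as

$$d^{3/2}\sqrt n\,\log(1/\eta)$$

up to a factor polylogarithmic in $n$. For $n\ge d^2$, it also shows that the general bound under Assumptions 1–3 is optimal up to such a factor.

The proof, in Appendix D, has three steps. The minimizer interpolates $d$ points, about half of them from the first half of the stream. Given that half, no single point is interpolated with probability much above $\sqrt{d/n}$, so about $\sqrt{nd}$ points remain candidates. Finally, restarting the algorithm from its mid-stream state on fresh data produces many outputs on each candidate's hyperplane. These reveal $\Omega(d)$ real numbers about each candidate, so the state must have contained them.

## 6 DISCUSSION

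A pessimistic band around a running estimate is enough to compute nonsmooth empirical minimizers exactly in one pass. For quantile regression, no other use of memory is substantially better. The lower bound holds when the population minimizer is known, so this cost comes from reproducing the sample's own solution.

Several questions remain. Our lower bound is for the quantile loss; for the support vector machine we prove only the upper bound. Without Assumption 4, we do not know whether the term $d^{3/2}$ is needed when $n<d^2$. FOLD requires bounds on the constants in its assumptions, and we have not optimized the logarithms or the exponent $30$. We count the state kept between rounds, not the workspace of the convex solver. We report no experiments.

# Appendix

## A Baseline policy

**Lemma 5.** *Let $F,G$ be continuous convex functions on a closed convex set $\mathcal D$, and suppose that $F$ attains its minimum on $\mathcal D$. Let $\Theta$ be the set of $(1/n)$-minimizers of $F$ on $\mathcal D$. If $F=G$ on a relatively open set $O\supseteq\Theta$, then $F$ and $G$ have the same $\eta$-minimizers on $\mathcal D$ for every $\eta\in[0,1/n]$.*

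*Proof.* A minimizer $\theta_1$ of $F$ is a local minimizer of $G$, hence a global one. So the two minima agree.

Suppose that some $\theta\notin\Theta$ has $G(\theta)\le\min G+1/n$. By convexity the same inequality holds on the segment $[\theta_1,\theta]$. This segment leaves the closed set $\Theta$, so it contains a point of $O\setminus\Theta$. At that point $G=F>\min G+1/n$, a contradiction. Thus all $(1/n)$-minimizers of either function lie in $\Theta$, where the functions coincide. ∎

*Proof of Proposition 1.* Let $O$ be the open set of $\theta$ such that $|\langle a_i,\theta-\theta^\star\rangle|<|\varepsilon_i|$ for every folded $i$. By (1), $O\supseteq\Theta_t$. On $O$, each folded residual has the sign of $\varepsilon_i$, so $\varphi(e_i(\theta))=\psi(\varepsilon_i)(b_i-\langle a_i,\theta\rangle)$. Hence $F_t-G_t$ is constant on $O$, and Lemma 5 applies. ∎

## B Stability of the minimizers

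By Assumption 2, $\varepsilon\ne0$ almost surely. So $\ell_i$ is almost surely differentiable at $\theta^\star$, with gradient $-\psi(\varepsilon_i)a_i+\lambda\theta^\star$. This gradient has mean $\nabla f(\theta^\star)=0$. In particular, $\|\lambda\theta^\star\|=\|\mathbb E[\psi(\varepsilon)a]\|\le C$.

Put $R=C\sqrt{d+L}$. By (T1), w.h.p., for all $i$ and $I$,

$$\|a_i\|\le R,\qquad \ell_i\text{ is }R\text{-Lipschitz on }\mathcal B_0,\qquad \|\nabla F_I(\theta^\star)\|\le C\sqrt{|I|(d+L)}. \tag{3}$$

We write $D_I(\theta,\theta')$ for the left side of Lemma 1, and $m=|I|$. Note that $n\ge m\ge dL^3$.

### B.1 Proof of Lemma 1

Fix $\theta\ne\theta'$ in $\mathcal B_0$, and let $v=(\theta-\theta')/s$. Define

$$X_i=\varphi(e_i(\theta))+\varphi(e_i(\theta'))-2\varphi\big(e_i(\tfrac{\theta+\theta'}2)\big).$$

Since $\varphi$ is convex and 1-Lipschitz, $0\le X_i\le s|\langle a_i,v\rangle|$. We have $D_I=\sum_{i\in I}X_i+m\lambda s^2/4$. Assumption 3 gives $\mathbb EX_i+\lambda s^2/4\ge\mu s^2/4$.

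By Assumption 1, we can choose $\Lambda=C\sqrt L$ so that $\mathbb E(|\langle a,v\rangle|-\Lambda)_+\le1/n$. The truncated variables $Y_i=\min\{X_i,\Lambda s\}$ then satisfy $\mathbb EY_i\ge\mathbb EX_i-s/n$. By (T2), with probability at least $1-e^{-x}$,

$$D_I\ \ge\ \frac m2\Big(\mathbb EX_1-\frac sn\Big)+\frac{m\lambda s^2}4-\Lambda sx\ \ge\ \frac\mu8ms^2-s-\Lambda sx .$$

Take $x=CdL$ and apply a union bound over all pairs in a $(c/n^3)$-net of $\mathcal B_0$. By (T3), this yields one basic event for each $I$.

On (3), both sides of the inequality are $Cn^{3/2}$-Lipschitz in $(\theta,\theta')$. Passing from the net to arbitrary pairs therefore costs at most $1/n$. ∎

### B.2 Proof of Lemma 2

Let $\theta\in\mathcal B_0$ satisfy $F_I(\theta)\le F_I(\theta^\star)+1/n$, and let $s=\|\theta-\theta^\star\|$. By convexity, the value of $F_I$ at the midpoint is at least $F_I(\theta^\star)-\|\nabla F_I(\theta^\star)\|s/2$. Hence

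$$D_I(\theta,\theta^\star)\le\frac1n+\|\nabla F_I(\theta^\star)\|\,s .$$

Combining this with Lemma 1 and (3),

$$\frac\mu8ms^2\le C\big(\sqrt{m(d+L)}+dL^{3/2}\big)s+\frac2n .$$

Since $dL^{3/2}\le\sqrt{dm}$, we obtain $s\le r_t$. For large $C_0$ we have $r_t<r_0$. The set $\{F_I\le F_I(\theta^\star)+1/n\}$ is convex and contains $\theta^\star$, so it lies entirely in $\mathcal B(\theta^\star,r_t)$. This proves the first claim.

Now let $I=[t]\setminus\{i\}$, $\theta\in\Theta_t$ and $\theta'\in\Theta_I$. Let $s=\|\theta-\theta'\|$, and let $\theta''$ be their midpoint. Near-optimality gives

$$F_I(\theta')-F_I(\theta'')\le\frac1n,\qquad F_I(\theta)-F_I(\theta'')\le\frac1n+\ell_i(\theta'')-\ell_i(\theta)\le\frac1n+Rs .$$

Adding these and using Lemma 1 yields $\frac\mu8ms^2\le(R+CdL^{3/2})s+3/n$. Therefore $s\le CdL^{3/2}/t$. ∎

### B.3 Proof of Lemma 3 for $\chi=1$

Let $I=[t]\setminus\{i\}$, and let $\theta^I$ be the least-norm minimizer of $F_I$ on $\mathcal B_0$. It is independent of $a_i$, so w.h.p.

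$$|\langle a_i,\theta^I-\theta^\star\rangle|\le C\sqrt L\,\|\theta^I-\theta^\star\| .$$

By Lemma 2, $\theta^I\in\Theta_I$. Thus, for every $\theta\in\Theta_t$,

$$|\langle a_i,\theta-\theta^\star\rangle|\le C\sqrt L\,r_t+R\cdot\frac{CdL^{3/2}}t\le w_t ,$$

where we used $d+L\le2dL$. ∎

### B.4 Proof of Lemma 3 for $\chi=0$, under Assumption 4

Fix $t$. Write $\Delta=\theta-\theta^\star$ and $\mathcal D=\{\Delta:\|\Delta\|\le r_t\}$. Let $J=\{j\le t:|\varepsilon_j|>1/(2M)\}$. Each index belongs to $J$ with probability at least $1/2$, so w.h.p. $|J|\ge t/4+1$.

Let $F^\flat$ be obtained from $F_t$ by replacing $\varphi(e_j)$ with $\psi(\varepsilon_j)e_j$ for every $j\in J$. Let $\Theta^\flat$ be its set of $(1/n)$-minimizers on $\mathcal D$. We first prove (1) on $\Theta^\flat$, and then show that $\Theta^\flat$ coincides with $\Theta_t$.

Fix $i\le t$. Up to an additive constant,

$$F^\flat(\Delta)=H(\Delta)-\langle g,\Delta\rangle+h(\langle a_i,\Delta\rangle),\qquad g=\sigma\sum_{j\in J\setminus\{i\}}\psi(\varepsilon_j)\,\xi_j .$$

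Here $h$ is the 1-Lipschitz contribution of point $i$, and $H$ collects the remaining terms. The pair $(H,g)$ is independent of $z_i$.

Let $\mathcal H$ be generated by $z_i$, by $(a_j',\varepsilon_j)$ for $j\ne i$, and by $\xi_j$ for $j\notin J\cup\{i\}$. Then $H$ is $\mathcal H$-measurable. Given $\mathcal H$, we have $g\sim N(0,v^2I)$ with $v^2\ge\sigma^2\min\{q,1-q\}^2\,|J\setminus\{i\}|$. W.h.p., $v^2\ge ct$.

**Bracketing.** Let $T(y)$ be the least-norm minimizer of $H(\Delta)-\langle y,\Delta\rangle$ on $\mathcal D$, and let $\Delta^\pm=T(g\pm2a_i)$. For $\Delta\in\Theta^\flat$, put $x=\langle a_i,\Delta-\Delta^+\rangle$. Optimality of $\Delta^+$ and near-optimality of $\Delta$ give

$$2x\ \le\ \big[H(\Delta)-\langle g,\Delta\rangle\big]-\big[H(\Delta^+)-\langle g,\Delta^+\rangle\big]\ \le\ |x|+\frac1n .$$

Hence $x\le1/n$. The same argument with $\Delta^-$ gives the other side:

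$$\langle a_i,\Delta^-\rangle-\frac1n\ \le\ \langle a_i,\Delta\rangle\ \le\ \langle a_i,\Delta^+\rangle+\frac1n .$$

**Change of measure.** The vector $T(g)$ is independent of $a_i$ and has norm at most $r_t$. For a suitable $C$, the conditional probability

$$\pi=\mathbb P\big(|\langle a_i,T(g)\rangle|>C\sqrt L\,r_t\ \big|\ \mathcal H\big)$$

therefore has mean at most $e^{-30L}$.

The event $\{\|a_i\|\le R,\ v^2\ge ct\}$ is $\mathcal H$-measurable. On it, $2\|a_i\|^2/v^2\le1$ when $C_0$ is large. By (T4), replacing $g$ with $g\pm2a_i$ then raises the conditional probability to at most $e\sqrt\pi$. Also $\mathbb E\sqrt\pi\le e^{-15L}$. So w.h.p. $|\langle a_i,\Delta^\pm\rangle|\le C\sqrt L\,r_t$.

It follows that w.h.p. $\max_{i\le t}|\langle a_i,\Delta\rangle|\le w_t$ for every $\Delta\in\Theta^\flat$.

**Return to $F_t$.** For large $C_0$ we have $w_t<1/(2M)$. Thus $F^\flat=F_t$ on an open set containing $\Theta^\flat$. By Lemma 5, $\Theta^\flat$ is also the set of $(1/n)$-minimizers of $F_t$ on $\mathcal D$. By Lemma 2, that set is $\Theta_t-\theta^\star$. ∎

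## C Exactness and memory analysis

*Proof of Lemma 4.* We use induction on $t$. Let $t'$ be the last pilot update before round $t$, so that $t'<t\le2t'$.

By the induction hypothesis, every point $i$ folded up to time $t'$ has $|\varepsilon_i|>w_{i-1}\ge w_{t'}$ and slope $\psi(\varepsilon_i)$. Proposition 1 then gives $\tilde\theta\in\Theta_{t'}$. By items 1 and 2 of $\mathcal G$,

$$|e_t(\tilde\theta)-\varepsilon_t|=|\langle a_t,\tilde\theta-\theta^\star\rangle|\le C\sqrt L\,r_{t'}\le w_{t-1},$$

provided $C_1$ is large. The three claims follow:

* If $|\varepsilon_t|\le w_{t-1}$, then $|e_t(\tilde\theta)|\le2w_{t-1}$, and the point is stored.
* If $|e_t(\tilde\theta)|>2w_{t-1}$, then $\varepsilon_t$ has the same sign as $e_t(\tilde\theta)$.
* If the point is stored, then $|\varepsilon_t|\le3w_{t-1}$. ∎

*Proof of Theorem 1.* For $t\le t_0$ we have $G_t=F_t$. For $t>t_0$, Lemma 4 and Proposition 1 give $\arg\min G_t=\arg\min F_t$ on $\mathcal G$. By Lemma 4 and item 3 of $\mathcal G$, the number of stored points is at most

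$$t_0+6M\sum_{t>t_0}w_{t-1}+CL\ \le\ C\big(dL^3+L\sqrt{nd}+\chi L^3d^{3/2}\big).\qquad∎$$

*Proof of Corollary 1.* Let $h=\eta/n^4$. Round each stored point and each summand of $g$ to the grid of mesh $h$. Choose the pilots and the final output by minimizing the rounded objective over the grid points of $\mathcal B(0,2n)$. Abort if more than $N$ points are stored or if an input has an entry larger than $n$ in absolute value.

On $\mathcal B(0,2n)$, rounding the data changes $G_t$ by at most $Cn^{5/2}h$. Moving $\theta$ to a nearest grid point changes it by at most the same amount. This ball contains $\mathcal B_0$ with room to spare. Hence, whenever Proposition 1 applies, the chosen point is an $\eta$-minimizer of $G_t$, and so of $F_t$.

The pilots are still determined by the past, so the proofs of Lemma 4 and Theorem 1 apply unchanged. By (3) and the tail condition on $b$, the algorithm succeeds without aborting with probability at least $1-2\delta$. Each of its $O(Nd)$ stored numbers takes $O(\log(n/\eta))=O(\log(1/\eta))$ bits. ∎

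## D Lower bound

We prove Theorem 2. By fixing the random seed, we may assume that the algorithm is deterministic. The hypothesis $n\ge Cd\log^3n$ lets us assume that $n$ is large and apply Lemmas 2 and 3 with $\delta=1/n$ and $\chi=0$.

### D.1 No point is likely to be interpolated

Almost surely the data are in *general position*: at every $\theta$, the vectors $a_j$ with $e_j(\theta)=0$ are linearly independent. The minimizers of $F_n$ form a nonempty compact set. Let $\bar\theta$ be the lexicographically smallest one, and let $\mathcal A=\{j:e_j(\bar\theta)=0\}$.

We have $|\mathcal A|=d$. Otherwise $F_n$ would be affine, hence constant, on a short segment centered at $\bar\theta$, contradicting the choice of $\bar\theta$. By exchangeability, $\mathcal A$ is a uniformly random $d$-subset of $[n]$.

Optimality gives unique coefficients $u_j\in[q-1,q]$ with

$$\sum_{j=1}^nu_ja_j=0,\qquad u_j=\psi(e_j(\bar\theta))\quad\text{for }j\notin\mathcal A. \tag{4}$$

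Define

$$J=\{j>n/2:|b_j|>1/2\},\qquad g=\sum_{j\in J}\psi(b_j)a_j,\qquad v^2=\sum_{j\in J}\psi(b_j)^2 .$$

Let $\mathcal H$ be generated by all the $b_j$ and by the $a_j$ with $j\notin J$. The first half of the stream is $\mathcal H$-measurable. Given $\mathcal H$, we have $g\sim N(0,v^2I)$.

Let $\mathcal E$ be the event that the data are in general position, $v^2\ge cn$, $\Theta_n\subseteq\mathcal B(0,1)$, and

$$\|a_j\|\le C\sqrt{d+\log n},\qquad|\langle a_j,\bar\theta\rangle|<1/2\qquad\text{for all }j .$$

Lemmas 2 and 3, together with (3) and (T2), give $\mathbb P(\mathcal E)\ge1-2/n$.

**Lemma 6.** *Let $\bar p=C\sqrt{(d+\log n)/n}$. For every $i$ and every finite union of intervals $U$ of total length $|U|$,*

$$\mathbb P(\mathcal E,\ i\in\mathcal A,\ u_i\in U\mid\mathcal H)\le\bar p\,|U| .$$

*Proof.* On $\mathcal E$, each $j\in J$ has a nonzero residual at $\bar\theta$, with the sign of $b_j$. So $J\cap\mathcal A=\emptyset$, and we may assume $i\notin J$. We may also assume three $\mathcal H$-measurable consequences of $\mathcal E$: the bound on $v$, the bound on $\|a_i\|$, and general position of the points outside $J$.

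Define the $\mathcal H$-measurable objects

$$H(\theta)=\sum_{j\notin J\cup\{i\}}\varphi(e_j(\theta)),\qquad \Gamma=\bigcup_{\theta:\,e_i(\theta)=0}\partial H(\theta).$$

The set $\Gamma$ is a finite union of polytopes. On $\mathcal E\cap\{i\in\mathcal A\}$, equation (4) says that $g+u_ia_i\in\partial H(\bar\theta)\subseteq\Gamma$.

We claim that every line parallel to $a_i$ meets $\Gamma$ at most once. Suppose that $y\in\partial H(\theta)$ and $y'=y+\beta a_i\in\partial H(\theta')$, with $e_i(\theta)=e_i(\theta')=0$. Then $\langle y'-y,\theta'-\theta\rangle=0$, and so

$$H(\theta)-\langle y',\theta\rangle\le H(\theta')-\langle y',\theta'\rangle$$

follows from the same inequality with $y$ in place of $y'$. Since $\theta'$ minimizes $H-\langle y',\cdot\rangle$, so does $\theta$. That is, $y'\in\partial H(\theta)$.

Differences of elements of $\partial H(\theta)$ lie in the span of the $a_j$ with $j\notin J\cup\{i\}$ and $e_j(\theta)=0$. By general position, $a_i$ is outside this span. Hence $\beta=0$, which proves the claim.

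Now condition further on the component of $g$ orthogonal to $a_i$. By the claim, the event in the lemma confines the remaining coordinate to a set of length at most $|U|\,\|a_i\|$. That coordinate is $N(0,v^2)$. The probability is therefore at most $|U|\,\|a_i\|/v\le\bar p\,|U|$. ∎

### D.2 The output lies near the interpolated hyperplanes

Let $\mathcal E'$ be the event that $\mathcal E$ holds and $u_j\in[q-1+n^{-2},\,q-n^{-2}]$ for all $j\in\mathcal A$. Lemma 6 and a union bound give $\mathbb P(\mathcal E')\ge1-C/n$.

By (4), for every $\theta$,

$$F_n(\theta)-F_n(\bar\theta)=\sum_{j=1}^n\big[\varphi(e_j(\theta))-u_je_j(\theta)\big].$$

Each term is nonnegative. On $\mathcal E'$, the term of each $j\in\mathcal A$ is at least $n^{-2}|e_j(\theta)|$. Therefore, on $\mathcal E'$, any $\eta$-minimizer $\hat\theta$ satisfies

$$\|\hat\theta\|\le1,\qquad|e_j(\hat\theta)|\le\gamma:=n^2\eta\quad\text{for all }j\in\mathcal A. \tag{5}$$

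Put $k=\max\{1,\lfloor d/8\rfloor\}$, so that $k\ge d/16$. Call $\mathcal A$ *balanced* if it has at least $d/16$ indices in the first half and, when $d\ge16$, at least $2k$ indices in the second half. This has probability at least $1/2$. For $d<16$ that follows by symmetry. For $d\ge16$, the number of indices in the first half has mean $d/2$ and variance at most $d/4$, and Chebyshev's inequality applies.

Let $\mathcal W$ be the event that $\mathcal E'$ holds, $\mathcal A$ is balanced, and the algorithm's output $\hat\theta$ is an $\eta$-minimizer. Then

$$\mathbb P(\mathcal W)\ge\tfrac23+\tfrac12-1-C/n\ge\tfrac18 .$$

Let $Z$ denote the first half of the stream. For $i\le n/2$, put $p_i=\mathbb P(\mathcal W,\ i\in\mathcal A\mid Z)$. Lemma 6 with $U=[q-1,q]$ gives $p_i\le\bar p$.

With probability at least $1/16$ over $Z$, we have $\mathbb P(\mathcal W\mid Z)\ge1/16$. In that case $\sum_ip_i\ge d/256$. The terms smaller than $n^{-2}$ contribute at most $d/512$. Consequently,

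$$\mathbb P\big(\#\{i:p_i\ge n^{-2}\}\ge N_0\big)\ge\frac1{16},\qquad N_0=\Big\lceil\frac d{512\,\bar p}\Big\rceil. \tag{6}$$

### D.3 The state describes every candidate

For a state $\omega\in\{0,1\}^S$, let $\nu_\omega$ be the law of the output when the algorithm starts from $\omega$ after round $n/2$ and reads a fresh second half.

Let $\rho=n^{-8}$. Call a tuple $(\theta_1,\dots,\theta_k)$ *spread* if each $\theta_j$ with $j\ge2$ is at distance more than $\rho$ from the affine hull of its predecessors. For $z=(a,b)$, let $T_z=\{\theta:|b-\langle a,\theta\rangle|\le\gamma\}$. Call $z$ *$\omega$-heavy* if

$$\nu_\omega^{\otimes k}\big(\text{spread tuples with all entries in }T_z\big)\ge(2n^2)^{-k}.$$

**Lemma 7.** *Let $\omega(Z)$ be the state after the first half. If $p_i\ge n^{-2}$, then $z_i$ is $\omega(Z)$-heavy.*

*Proof.* Consider the measure $\nu=\mathbb P(\hat\theta\in\cdot\,,\ \mathcal W,\ i\in\mathcal A\mid Z)$. It is dominated by $\nu_{\omega(Z)}$ and has mass $p_i$. By (5), it is carried by $T_{z_i}$. This proves the lemma when $k=1$.

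Let $k\ge2$, and fix an affine subspace $\Pi$ of dimension at most $k-2$. By (T3), $\Pi\cap\mathcal B(0,2)$ has a $\rho$-net of size at most $(5/\rho)^k$.

Suppose that $\mathcal W$ holds and that $\hat\theta$ is within $\rho$ of $\Pi$. Then $\hat\theta$ is within $2\rho$ of a net point $\theta_0$. By (5), balance, and $\|a_j\|\le n$, at least $2k$ points of the second half satisfy

$$|e_j(\theta_0)|\le\gamma+2n\rho\le3n\rho .$$

For fixed $\theta_0$, these events are independent of each other and of $Z$. Each has probability at most $3n\rho$. A union bound over $\theta_0$ and the $2k$ indices gives

$$\nu\big(\{\theta:\operatorname{dist}(\theta,\Pi)\le\rho\}\big)\le(5/\rho)^k(3n^2\rho)^{2k}=(45n^{-4})^k\le\frac1{2n^2}.$$

Now choose $\theta_1,\dots,\theta_k$ in turn. At each step, the choices that keep the tuple spread have $\nu$-mass at least $1/(2n^2)$. ∎

**Lemma 8.** *For every fixed $\omega$, a fresh point $z$ is $\omega$-heavy with probability at most $(4n^{12}\eta)^k$.*

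*Proof.* Fix a spread tuple. If it lies in $T_z$, then

$$|\langle a,\theta_j-\theta_1\rangle|\le2\gamma\quad(2\le j\le k),\qquad|b-\langle a,\theta_1\rangle|\le\gamma .$$

Given the earlier inner products, $\langle a,\theta_j-\theta_1\rangle$ is Gaussian with standard deviation at least $\rho$. Given $a$, the variable $b$ is standard Gaussian. So the tuple lies in $T_z$ with probability at most $(2\gamma/\rho)^k$.

By Fubini's theorem and Markov's inequality, $z$ is heavy with probability at most $(2n^2\cdot2\gamma/\rho)^k=(4n^{12}\eta)^k$. ∎

### D.4 Proof of Theorem 2

By (6) and Lemma 7, with probability at least $1/16$ there is a state $\omega$ for which at least $N_0$ points of the first half are $\omega$-heavy. For each fixed $\omega$, the points are heavy independently of one another. Lemma 8 and a union bound over states and index sets give

$$\frac1{16}\ \le\ 2^S\,n^{N_0}\,(4n^{12}\eta)^{kN_0}\ \le\ 2^S\,(4n^{13}\eta)^{kN_0}\ \le\ 2^S\,\eta^{kN_0/2},$$

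where the last step uses $\eta\le n^{-30}$. Hence

$$S\ \ge\ \tfrac12kN_0\log_2(1/\eta)-4\ \ge\ \tfrac14kN_0\log_2(1/\eta).$$

Finally, $k\ge d/16$ and $N_0\ge c\,d\sqrt{n/(d+\log n)}$, which gives the stated bound. ∎
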